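# A SHARP CONSISTENCY THRESHOLD FOR MAXIMUM SMOOTHED LIKELIHOOD ESTIMATION OF BETA DENSITIES FROM INDIRECT DATA

Claude

*Autonomous unpublished manuscript*

For direct observations, the maximum smoothed likelihood estimator of Eggermont and LaRiccia is a kernel estimator, so a singularity of the density affects it only locally. We ask whether this remains true for indirect observations. We use their smoother on $[0,1]$ and a class of severely ill-posed kernels, which includes normal errors observed in a bounded window and a Wright–Fisher kernel. The unknown is a beta$(a,b)$ density times a smooth positive function. We show that the estimator can be made $L^1$-consistent if and only if $\min(a,b)>1/2$. Thus for the arcsine density no bandwidth works, not even one chosen with knowledge of the truth. If $\min(a,b)<1/2$, the $L^1$ error tends to its largest possible value, 2, whenever the bandwidth tends to 0, even with exact data. For $1/2<\min(a,b)<1$ we find the exact order of the regularization error.

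## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from the pdf $g=\mathcal Kf^*$, where $f^*$ is an unknown pdf on $[0,1]$ and

$$[\mathcal Kf](x)=\int_0^1k(x,y)f(y)\,dy,\qquad x\in\Sigma. \tag{1.1}$$

Here $\Sigma$ is a compact interval, $k$ is continuous and positive, and each $k(\cdot,y)$ is a pdf. Starting from the smoothed EM algorithm of Silverman, Jones, Wilson and Nychka (1990), Eggermont and LaRiccia (1995) proposed estimating $f^*$ by the solution $f_{n,h}$ of

$$\text{minimize}\quad-\frac1n\sum_{i=1}^n\log[\mathcal K\mathcal Nf](X_i)+\int_0^1f\qquad\text{subject to } f\ge0, \tag{1.2}$$

where $\mathcal Nf=\exp(S\log f)$. Their smoother with bandwidth $0<h\le1/2$ is

$$Sf(y)=\frac{1-h^2}{2h}\int_{y-h}^{y+h}f+h^2\int_0^1f, \tag{1.3}$$

with $f$ reflected at 0 and 1. We write $f_h$ for the solution with exact data, that is, with the sample average replaced by integration against $g$.

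When $\mathcal K$ is the identity, $f_{n,h}$ is a kernel estimator, and a pole of $f^*$ does no harm at a distance. For inverse problems, Eggermont and LaRiccia prove consistency under a finiteness condition on the limiting penalty

$$\Lambda(f)=\frac16\int_0^1\frac{(f')^2}{f}+\int_0^1(f-1)\log f, \tag{1.4}$$

whose first term is the Fisher information penalty of Good and Gaskins (1971). This leaves out most beta densities with small parameters. *If $f^*$ is smooth except at an endpoint, does the estimator still converge where $f^*$ is smooth?*

For the kernels of Section 2 the answer depends on the strength of the singularity. Let $f^*$ behave like $y^{a-1}$ at 0, with a singularity no stronger at 1. If $a>1/2$, the estimator is consistent for suitable bandwidths. If $a\le1/2$, it is inconsistent for all bandwidths, and the error lies in the interior of the interval. If $a<1/2$, it becomes asymptotically singular on every subinterval as $h\to0$.

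The earlier results known to us do not reach this question. The analysis of smoothed likelihood for finite mixtures by Du Roy de Chaumaray, Levine and Marbac (2025) assumes smooth log-densities. For deconvolution on the line, Devroye (1989) constructs an estimator that is consistent for every density, and Kent and Ruppert (2023) show that a linear roughness-penalized estimator is consistent for every square integrable one. Regularization with a penalty that is infinite at the true solution is studied by Natterer (1984), Hofmann and Mathé (2018) and Hofmann and Plato (2020). They obtain convergence from two-sided estimates in a Hilbert scale, which our kernels do not satisfy in the Sobolev scale. For moment problems, Borwein and Lewis (1991) show that weak convergence of the estimates as measures need not give convergence in $L^1$, and Borwein, Lewis and Noll (1996) study minimum Fisher information estimates. The closest analogue of our result is classical and linear: a strong endpoint singularity makes a Legendre series diverge in the interior [see Szegő (1975), Chapter 9].

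Here is the idea of the proof. The estimator reproduces about $J$ moments, where $J$ grows slowly as $h\to0$. Doing so near a pole requires Fisher information of order $J^{4-2a}$. Two identities show that a fraction $1/J$ of this amount appears in the interior, in the sense that

$$\int_0^1y(1-y)\frac{(f')^2}{f}\approx J^{3-2a}. \tag{1.5}$$

An oscillation with wavelength $1/J$ and small amplitude $e$ has information about $J^2e^2$. This suggests $e\approx J^{1/2-a}$, and hence the threshold.

Section 2 states the results, and Sections 3–6 prove them. The auxiliary facts about kernels and polynomials are collected in Section 7.

## 2. Assumptions and main results

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(0,1)$, and let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Besides the conditions following (1.1), we assume that

$$k(x,y)=\alpha(x)\beta(y)\sum_{j\ge0}\sigma_j\chi_j(x)\psi_j(y). \tag{2.1}$$

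Here $\alpha\in C(\Sigma)$ and $\beta\in C^\infty[0,1]$ are positive, the $\chi_j$ are orthonormal in $L^2(\Sigma)$, and the $\psi_j$ form an orthonormal basis of $L^2(0,1)$. We require that

$$0<\sigma_{j+1}\le\frac{C\sigma_j}{j+1},\qquad\|\chi_j\|_{C^1}\le C(1+j)^C, \tag{2.2}$$

and that the $\psi_j$ be close to the $p_j$: for $i=0,1,2,\dots$,

$$|\langle\psi_j-p_j,p_l\rangle|\le C_i(1+j+l)^{-i-1}\qquad\text{whenever }|j-l|\ge3i. \tag{2.3}$$

In particular $\|\psi_j\|_{C^1}\le C(1+j)^3$. The number of moments visible at accuracy $\tau$ is

$$J(\tau)=\min\{j:\sigma_j\le\tau\}.$$

The main example is that of normal errors, of any variance, observed in any bounded window $\Sigma$:

$$k(x,y)=\frac{\exp(-(x-y)^2/2\sigma^2)}{\int_\Sigma\exp(-(z-y)^2/2\sigma^2)\,dz}. \tag{2.4}$$

Lemma 7.1 verifies the assumptions for (2.4) and gives $J(\tau)\sim\log(1/\tau)/\log\log(1/\tau)$. A second example is $\sum_j\exp(-j(j+1)t)\,p_j(x)p_j(y)$, the transition density at time $t>0$ of the Wright–Fisher diffusion with generator $(y(1-y)\phi')'$.

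About the unknown pdf we assume that

$$f^*(y)=y^{a-1}(1-y)^{b-1}\rho(y),\qquad a,b>0,\quad\rho\in C^\infty[0,1],\quad\rho>0, \tag{2.5}$$

and we put $\gamma=\min(a,b,1)$. Assumptions (2.1)–(2.3) and (2.5) are in force throughout.

**THEOREM 2.1.** *With exact data, the following hold as $h\to0$.*

(a) *If $\gamma>1/2$, then $\|f_h-f^*\|_1\le CJ(h)^{1/2-\gamma}$.*

(b) *If $1/2\le\gamma<1$, then $\|f_h-f^*\|_1\ge cJ(h)^{1/2-\gamma}$ for some $c>0$.*

(c) *If $\gamma<1/2$, then $\|f_h-f^*\|_1\to2$.*

**THEOREM 2.2.** *With a sample of size $n\to\infty$, the following hold.*

(a) *Let $\gamma>1/2$, $h_n\to0$ and $h_n\ge n^{-\delta}$ for some $\delta<1/2$. Then almost surely, for all large $n$,*

$$\|f_{n,h_n}-f^*\|_1\le CJ(h_n)^{1/2-\gamma}.$$

(b) *Let $\gamma<1$. There is a $c>0$ such that, with probability tending to 1,*

$$\inf_{0<h\le1/2}\|f_{n,h}-f^*\|_1\ge c\min\{1,\,J(n^{-1/2})^{1/2-\gamma}\}.$$

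(c) *Let $\gamma<1/2$ and $h_n\to0$. Then $\inf_{0<h\le h_n}\|f_{n,h}-f^*\|_1\to2$ in probability.*

**COROLLARY 2.3.** *Some choice of bandwidths makes the estimator $L^1$-consistent if and only if $\min(a,b)>1/2$, that is, if and only if the pdf (2.5) is square integrable. For the kernel (2.4) and $1/2<\gamma<1$, the error at the best bandwidth has exact order $(\log\log n/\log n)^{\gamma-1/2}$ in probability.*

PROOF. Combine Theorem 2.2(b) with Theorem 2.2(a) for $h_n=n^{-1/3}$. $\square$

REMARK 2.4. Lemmas 3.1 and 3.3 show that the estimator converges to $f^*$ weakly, as a measure, when $h\to0$ and $n\to\infty$. It therefore puts little mass near the endpoints. For $\gamma=1/2$ the error consequently persists on some interval $[\eta,1-\eta]$. For $\gamma<1/2$ the error on each interval $B$ tends to $2\int_Bf^*$. Weak convergence also shows that the fault lies with the estimator: smoothing it once more, with a bandwidth that decreases slowly enough, restores consistency.

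REMARK 2.5. We do not claim that the upper bounds are sharp for $\gamma=1$, or that square integrability decides consistency outside the family (2.5). Like Eggermont and LaRiccia, we need $\Sigma$ to be bounded.

## 3. The residual and the multiplier

We treat exact and sampled data together. Let $G$ be the distribution function of $g$, let $\tilde G$ be either $G$ or the empirical distribution function $G_n$, and put $\varepsilon=\|\tilde G-G\|_\infty$. Let $\tau=h$ for exact data and $\tau=\max(h,n^{-1/2})$ for a sample. We write $J=J(\tau)$ and assume that

$$\varepsilon\le2\tau J, \tag{3.1}$$

which will be verified in Section 6.

All statements refer to $\tau\to0$ and are uniform in $n$, $h$ and the data. The letters $c$ and $C$ denote positive constants, also in exponents. A quantity is *negligible* if it is $O(J^{-A})$ for every $A$. By (2.2), $\tau$ is negligible, and for every $A$ there is an $M$ with

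$$\sum_{j\ge i+M}j^A\sigma_j\le\sigma_i\quad(i\ge J),\qquad\sigma_j\ge\tau J^A\quad(j\le J-M). \tag{3.2}$$

By symmetry we may assume $a\le b$. We write $m(y)=y(1-y)$ and fix an integer $s\ge b+2$.

Denote the estimator by $\hat f$, and put

$$e=\|\hat f-f^*\|_1,\qquad q=\mathcal N\hat f,\qquad\nu=q-f^*,$$

$$V(y)=\int_\Sigma\frac{k(x,y)}{\mathcal Kq(x)}\,d\tilde G(x),\qquad W=\frac{1-V}{h^2}.$$

We call $W$ the multiplier. From Eggermont and LaRiccia (1995) and Eggermont (1999) we take the facts that $\hat f$ exists, is a pdf and satisfies $\hat f=S(Vq)$. The kernel $s_h$ of $S$ is symmetric, and $h^2\le s_h\le1/h$. Since $\int Vq=1$, it follows that $h^2\le\hat f\le1/h$.

By Jensen's inequality $\mathcal Nf\le Sf$. Hence every pdf $f$ satisfies

$$\int V\mathcal Nf=\int Vq\,\mathcal N(f/\hat f)\le\int Vq\,S(f/\hat f)=1. \tag{3.3}$$

If in addition $u=\log f$ has Lipschitz constant $B$, then

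$$1-\int\mathcal Nf\le h^2B^2,\qquad\|\mathcal Nf-f\|_1\le4hB. \tag{3.4}$$

Indeed, $f-\mathcal Nf\le f(u-Su)\le2hBf$, which gives the second bound. The first follows from

$$\int f(u-Su)=\frac12\iint s_h(y,z)(f(y)-f(z))(u(y)-u(z))\le\frac12\iint s_h(y,z)f(y)(u(y)-u(z))^2.$$

Put $\mathcal K_0=\alpha^{-1}\mathcal K$ and $r=\|\mathcal K_0\nu\|_2$. We use coefficients in both bases:

$$\tilde w_j=\langle W/\beta,\psi_j\rangle,\quad\tilde d_j=\langle\beta\nu,\psi_j\rangle,\qquad w_l=\langle W/\beta,p_l\rangle,\quad d_l=\langle\beta\nu,p_l\rangle.$$

**LEMMA 3.1.** *We have $r\le\tau J^C$ and $\|S\hat f-q\|_1=1-\int q\le\tau^2J^C$. Moreover,*

$$|\tilde d_j|\le r/\sigma_j,\qquad|\tilde w_j|\le Ch^{-2}\sigma_j\bigl(r+\varepsilon(1+j)^C\bigr), \tag{3.5}$$

$$cr^2-\varepsilon\tau J^C\le h^2\int W\nu\le\tau^2J^C. \tag{3.6}$$

PROOF. Comparing $\hat f$ with the uniform pdf gives $\int q\ge\min k/\max k$. So $\mathcal K_0q$ is bounded away from 0, and it is bounded in $C^1$. Splitting the series (2.1) at $J+M$ gives

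$$\|\mathcal K_0\phi\|_{C^1}\le J^C(\|\mathcal K_0\phi\|_2+\tau)\qquad\text{if }\|\phi\|_1\le2. \tag{3.7}$$

Integration by parts gives $|\int\phi\,d(\tilde G-G)|\le C\varepsilon\|\phi\|_{C^1}$ for $\phi\in C^1(\Sigma)$.

Let $f^\circ$ be the pdf of Lemma 7.4, and let $q^\circ=\mathcal Nf^\circ$. By (3.4), $\|\mathcal K_0(q^\circ-f^*)\|_2\le\tau J^C$ and $1-\int q^\circ\le\tau^2J^C$. The optimality of $\hat f$ says that

$$\int\log(g/\mathcal Kq)\,d\tilde G\le\int\log(g/\mathcal Kq^\circ)\,d\tilde G.$$

The Kullback–Leibler divergence $\int g\log(g/\mathcal Kq)-(1-\int q)$ lies between $cr^2$ and $Cr^2$, and likewise for $q^\circ$. Replacing $\tilde G$ by $G$ and using (3.7), we get

$$cr^2+1-\int q\le\tau^2J^C+\varepsilon J^C(r+\tau).$$

This proves the first two assertions. The others follow from them and the identities $r^2=\sum\sigma_j^2\tilde d_j^{\,2}$ and

$$h^2\tilde w_j=\sigma_j\int\frac{\chi_j}{\mathcal K_0q}\,d\Delta,\qquad h^2\int W\nu=\int\frac{\mathcal K_0\nu}{\mathcal K_0q}\,d\Delta, \tag{3.8}$$

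where $d\Delta=\mathcal K\nu\,dx-d(\tilde G-G)$. $\square$

Let $Z=1+\|W\|_\infty$. The next lemma is needed only for very small bandwidths.

**LEMMA 3.2.** *There are an integer $M_0$ and events of probability tending to 1 on which (3.1) implies $Z\ge ch^{-2}\tau\sigma_{J+M_0}/J$ for all $h<n^{-1/2}$.*

PROOF. Here $\tau=n^{-1/2}$. Let $N=J+M_0$. Choose a nonrandom $\phi=\sum_{j\le N}c_j\chi_j$ which, in $L^2(\alpha^2g^{-1}dx)$, has norm 1 and is orthogonal to $\chi_0,\dots,\chi_{N-1}$. Then $\sum c_j^2\le C$. Put $\phi_0=\phi/\mathcal K_0f^*$. For large $M_0$, (3.2) gives

$$\Bigl|\int\phi_0\,\mathcal K\varphi\Bigr|\le C\sum_{j\ge N}j^3\sigma_j\le\tau/J\qquad\text{if }\|\varphi\|_1\le2. \tag{3.9}$$

Thus $\phi_0(X_1)$ has mean $o(1)$ and second moment 1, and it is bounded by $J^C=o(\sqrt n)$. By the Lindeberg central limit theorem, $|\int\phi_0\,d(G_n-G)|\ge3\tau/J$ with probability tending to 1. This event does not depend on $h$.

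By (3.8), (3.7) and Lemma 3.1,

$$h^2\sum_{j\le N}c_j\tilde w_j/\sigma_j=\int\phi_0\,d\Delta+O(\tau^2J^C).$$

On the event just described, (3.9) shows that the right side has modulus at least $\tau/J$. The left side has modulus at most $Ch^2Z/\sigma_N$. $\square$

Whenever $h<\tau$, we work on this event from now on. The next lemma says that $W/\beta$ is nearly a polynomial of degree about $J$, and that $\beta\nu$ is nearly orthogonal to polynomials of slightly lower degree.

**LEMMA 3.3.** *Given $A$, for every sufficiently large fixed $M$ the polynomial $P=\sum_{l\le J+M}w_lp_l$ satisfies*

$$\|W/\beta-P\|_{C^1}\le J^{-A}Z,\qquad\text{and}\qquad|d_l|\le J^{-A}\quad\text{for }l\le J-M.$$

PROOF. By (3.5), $|\tilde w_j|\le h^{-2}\tau\sigma_jj^C$ for $j\ge J$. Hence there is an $M'$ with $\sum_{j\ge J+M'}j^{A+4}|\tilde w_j|\le Z$. If $\tau=h$, this follows from (3.2) with $i=J$. Otherwise it follows from Lemma 3.2 and (3.2) with $i=J+M_0$. For the remaining $j$ we use $|\tilde w_j|\le CZ$.

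Consider the part of the Legendre series of $\psi_j$ beyond degree $J+M$. By (2.3), its $C^1$-norm is at most $C(1+j)^3$ for all $j$, and at most $J^{-A-2}$ for $j<J+M'$ if $M$ is large. Summing over $j$ proves the first assertion.

For the second, write $d_l=\sum_j\tilde d_j\langle\psi_j,p_l\rangle$. For $j\le J-M/2$ use (3.5) and (3.2). For the other $j$ use $|\tilde d_j|\le Cj^3$ and (2.3). $\square$

By Markov's inequality for polynomials, it follows that $\|W'\|_\infty\le CJ^2Z$. We can now dispose of large multipliers.

**LEMMA 3.4.** *There is an $A_0$ such that $Z>J^{A_0}$ implies both $h<\tau$ and $e=2-o(1)$.*

PROOF. Let $C_1=2\max(1,b)$, and apply Lemma 3.3 with $A=C_1+2$. By Markov's inequality, $|P|\ge cZ$ on an interval of length $cJ^{-2}$. Hence $H=\int|W|f^*$ satisfies $H\ge cZJ^{-C_1}$.

Apply (3.3) and (3.4) to the pdf $f$ proportional to $\exp(-B|y-y_0|)$, with $B=J^{C_1+3}$. This gives

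$$-B^2\le\int W\mathcal Nf\le W(y_0)\int\mathcal Nf+CJ^2Z(B^{-1}+h).$$

Since $y_0$ is arbitrary, $W\ge-o(H)$ uniformly, provided $A_0\ge3C_1+7$. Also $h^2\int Wq=\int q-1\le0$. Therefore

$$\int|W|q=o(H),\qquad-\int W\nu\ge(1-o(1))H. \tag{3.10}$$

If $\tau=h$ and $A_0$ is large, this contradicts (3.6).

Suppose now that $e$ stays away from 2 along some sequence. By Lemma 3.1, $\|\nu\|_1\le e+o(1)$, so $\int\min(q,f^*)\ge c$. Then (3.10) shows that $|P|=o(H)$ on a set whose measure stays away from 0. Moreover $\int m^s|P|\le CH$. For $|l-J|\le M$, Lemma 7.2 gives $w_l=o(H)$ and Lemma 7.3 gives $d_l=O(1)$. By Lemma 3.3,

$$\int W\nu=\sum_{|l-J|\le M}w_ld_l+O(J^{1-A}Z)=o(H),$$

contrary to (3.10). $\square$

## 4. The differential equation

In this section and the next we assume $Z\le J^{A_0}$, so that $\|W\|_{C^1}\le J^C$. We replace $\hat f$ by the solution of a boundary value problem.

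**LEMMA 4.1.** *There are a pdf $f=\exp(u)$ and a constant $\lambda$ such that*

$$W=\tfrac13u''+\tfrac16(u')^2+\frac1f-u+\lambda,\qquad u'(0)=u'(1)=0, \tag{4.1}$$

*with $\|u\|_\infty+|\lambda|\le C\log J$ and $\|u\|_{C^3}\le J^C$. This $f$ minimizes $\int Wf+\Lambda(f)$ over all pdfs, and $\|\hat f-f\|_1$ and $\|q-f\|_1$ are negligible.*

PROOF. A minimizer exists by weak compactness of $\sqrt f$ in $H^1$ and Fatou's lemma. Comparison with the uniform pdf gives $\Lambda(f)\le2Z$, so $f\le J^C$.

Let $\eta=1/(3Z)$ and $\delta=\int(\eta-f)_+$, and replace $f$ by $\max(f,\eta)/(1+\delta)$. This increases neither the Fisher information nor $\int f\log f$. It changes $\int Wf$ by at most $2\|W\|_\infty\delta$, and it lowers $-\int\log f$ by at least $\delta/\eta-\delta$. So $\delta=0$, and $\|u\|_\infty\le C\log J$.

Equation (4.1) is now the Euler equation. Integrating it gives $|\lambda|\le J^C$. It then yields, in turn, bounds $J^C$ for $\|u''\|_1$, $\|u'\|_\infty$, $\|u''\|_\infty$ and $\|u'''\|_\infty$.

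For $\phi\in C^3[0,1]$ with $\phi'(0)=\phi'(1)=0$, Taylor's formula gives

$$S\phi-\phi=h^2\Bigl(\tfrac16\phi''+\int\phi-\phi\Bigr)+O(h^3\|\phi\|_{C^3}).$$

Applying this to $u$ shows that $F=V\mathcal Nf$ equals $f+h^2f(-W+\frac16u''+\int u-u)+O(h^3J^C)$. The coefficient of $h^2$ has Lipschitz constant $J^C$. Applying the formula to $f$ and using (4.1), we obtain

$$SF/f=\mu+O(h^3J^C),\qquad\mu=1+h^2\Bigl(\int u-1-\lambda\Bigr).$$

By (3.3), $\int F\le1$, so $\mu\le1+h^3J^C$.

For the reverse inequality we adapt the argument in Section 4 of Eggermont and LaRiccia (1995). Let $\varphi=(\hat f/f)^{1/2}$, and let $\operatorname{Var}\varphi$ be its variance under Lebesgue measure. Since $s_h\ge h^2$, we have $\mathcal N(\varphi^2)\le(S\varphi)^2\le S(\varphi^2)-h^2\operatorname{Var}\varphi$. Hence

$$1=\int F\,\mathcal N(\varphi^2)\le\mu+h^3J^C-h^2\operatorname{Var}\varphi\int F.$$

So $|\mu-1|\le h^3J^C$, which gives the bound on $\lambda$. Also $\operatorname{Var}\varphi\le hJ^C$. Since $f\le J^C$ and both $f$ and $\hat f$ are pdfs, $\|\hat f-f\|_1\le\sqrt h\,J^C$. Finally,

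$$\|q-f\|_1\le\|q-S\hat f\|_1+\|\hat f-f\|_1+\|Sf-f\|_1,$$

and each term is negligible. $\square$

We shall use (4.1) in the weak form

$$\int W\phi=\frac16\int\phi\,(u')^2-\frac13\int\phi'u'+\int\frac\phi f+O(\|\phi\|_1\log J),\qquad\phi\in C^1[0,1]. \tag{4.2}$$

## 5. The energy inequalities

Apply Lemma 3.3 with $A=A_0+10$ and a fixed $M\ge5$. With $f^\circ$ as in Lemma 7.4, define

$$I=\int f(u')^2,\qquad E=J^{2-\gamma}+\int m(f+f^\circ)(u')^2+\int\frac{mf^\circ}f,\qquad H=E+J\sqrt E,$$

$$\Theta=\max_{|l-J|\le2M}|w_l|\cdot\max_{|l-J|\le2M}|d_l|,\qquad\Gamma_i=\sum_{l=J-M-2}^{J+M}w_ld_{l+i}\quad(i=0,\pm2).$$

By Lemma 4.1, we may replace $\nu$ by $f-f^*$ in all the integrals below, with negligible error. By (4.2) and the Cauchy–Schwarz inequality,

$$\Bigl|\int W\phi\Bigr|\le C(E+B\sqrt E)\qquad\text{if }|\phi|\le mf^\circ\text{ and }|\phi'|\le B\sqrt m\,f^\circ. \tag{5.1}$$

**LEMMA 5.1.** *We have $\int m^s|P|\le CH$. For $l=J+O(1)$ we have $|w_l|\le CH$ and $|d_l|\le C(e+1/J)$. In particular, $\Theta\le CH(e+1/J)$.*

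PROOF. Use the angle $\theta$ and the operator $\mathcal V_{2J}$ of Section 7. The function $\zeta=\mathcal V_{2J}(\operatorname{sign}P)$ satisfies $|\zeta|\le C$ and $\sqrt m\,|\zeta'|\le CJ$. Since $m^sP$ has degree at most $2J$,

$$\int_0^1m^s|P|\,dy\le\int_0^\pi m^s|P|\,d\theta=\int_0^\pi m^sP\zeta\,d\theta=\int_0^1m^{s-1/2}P\zeta\,dy.$$

Now apply (5.1) to a constant multiple of $m^{s-1/2}\zeta/\beta$, noting that $m^{s-2}\le Cf^\circ$. This gives the first assertion. The others follow from Lemmas 3.3, 7.2 and 7.3. $\square$

**LEMMA 5.2.** *The following inequalities hold:*

$$I\le CJ^{4-2\gamma}-6\Gamma_0, \tag{5.2}$$

$$cE\le\Gamma_2+\Gamma_{-2}-2\Gamma_0+C(J^{2-\gamma}+\Theta/J), \tag{5.3}$$

$$J|\Gamma_2-\Gamma_{-2}|\le C(I+E+\Theta). \tag{5.4}$$

*If $\gamma<1$, then also*

$$J^{4-2\gamma}\le C(J\Theta+E). \tag{5.5}$$

PROOF OF (5.2). By Lemma 4.1, $I/6\le\Lambda(f^\circ)-\int W(f-f^\circ)$. Lemma 7.4 gives $\Lambda(f^\circ)\le CJ^{4-2\gamma}$. Together with Lemma 3.3, it also gives $\int W(f-f^\circ)=\Gamma_0+o(1)$. This proves (5.2).

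Put $R=J^{2-\gamma}+\Theta/J$. Since $|\Gamma_0|\le C\Theta$ and $\sqrt\Theta\le J+\Theta/J$, we obtain

$$\int|f'|\le\sqrt I\le CR. \tag{5.6}$$

PROOF OF (5.3). Taking $\phi=m(f^\circ-f)$ in (4.2) gives

$$-\int Wm\nu=\frac16\int m(f+f^\circ)(u')^2+\int\frac{mf^\circ}f+\frac13\int m'f'-\frac13\int(mf^\circ)'u'+O(\log J).$$

The third term is $O(R)$ by (5.6). For the fourth, note that $|(mf^\circ)'|\le Cf^\circ\le CJ^{2-2\gamma}$ and $|u'|\le J^C$. So the set $\{m\le J^{-C'}\}$ contributes at most 1 if $C'$ is large. By Cauchy–Schwarz, its complement contributes at most $C(EJ^{2-2\gamma}\log J)^{1/2}=o(E)$.

Thus $cE\le-\int Wm\nu+CR$. On the other hand, Lemma 3.3 and (7.2) give

$$\int Wm\nu=\tfrac1{16}(2\Gamma_0-\Gamma_2-\Gamma_{-2})+O(1+\Theta/J).$$

PROOF OF (5.4). We derive an identity of Pohozaev type. The first-order operator in it is modelled on the Stein operator of the beta law [see Goldstein and Reinert (2013)].

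Let $z(y)$ be $1-2y$ or $1-y$, and put $v=mz$. The function $\ell_*=(v\beta f^*)'/(\beta f^*)$ is smooth on $[0,1]$, with $\ell_*(0)=az(0)$ and $\ell_*(1)=-bz(1)$. Let $\ell_0$ be the polynomial of degree at most 5 for which $(\ell_0-\ell_*)/m^3$ is smooth. Define

$$\mathcal AW=\beta v(W/\beta)'+\ell_0W=vW'+\ell W,\qquad\ell=\ell_0-v\beta'/\beta.$$

Integration by parts gives $\int(\mathcal AW)f^*=\int W(\ell_0-\ell_*)f^*$. This is $O(E)$ by (5.1), because $mf^*\le Cf^\circ$.

Next, (4.1) gives $fW'=\frac13(fu'')'-u'-f'$. Integrating by parts, and using (5.6) and (4.2), we find

$$\int vfW'=\frac13\int v'f(u')^2+O(R),\qquad\int\ell fW=-\frac16\int\ell f(u')^2+O(R).$$

Moreover, $2v'-\ell=(2-a)z(0)(1-y)-(2-b)z(1)y+O(m)$. With $I_0=\int(1-y)f(u')^2$ and $I_1=I-I_0$, it follows that

$$\int(\mathcal AW)\nu=\tfrac16\bigl\{(2-a)z(0)I_0-(2-b)z(1)I_1\bigr\}+O(E+R). \tag{5.7}$$

For $z=1-2y$, Lemma 3.3 and (7.2) show that the left side is $\frac18J(\Gamma_2-\Gamma_{-2})+O(1+\Theta)$. This proves (5.4).

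PROOF OF (5.5). Here $a=\gamma<1$. For $z=1-y$, the left side of (5.7) is $O(1+J\Theta)$, by Lemma 3.3 and (7.1). Hence $I_0\le C(J\Theta+E)$, and it remains to show that $I_0\ge cJ^{4-2a}$.

Let $Q_i$ be the pdf on $[0,1]$ proportional to $(\sin(i\theta/2)/\sin(\theta/2))^6$. It is a polynomial in $y$ of degree $3i-3$. It satisfies $Q_i\le Ci^2(1+i^2y)^{-3}$, and $Q_i\ge ci^2$ on $[0,i^{-2}]$. For $i\le J/4$, Lemma 3.3 gives $\int Q_i\beta\nu=o(1)$, so $\int Q_if\asymp i^{2-2a}$.

For $y\le1/2$ we have $|\sqrt{f(y)}-\sqrt{f(0)}|^2\le yI_0/2$. Hence, for large $i\le J/4$,

$$ci^{2-2a}\le f(0)+i^{-2}I_0,\qquad cf(0)\le i^{2-2a}+i^{-2}I_0.$$

Use the first inequality with $i=\lfloor J/4\rfloor$ and the second with $i=\lfloor\eta J\rfloor$. Since $a<1$, a small fixed $\eta$ gives the required bound. $\square$

## 6. Convergence and divergence

The theorems follow from three lemmas, all under the conventions of Section 3. The first two are immediate from Lemma 3.4 when $Z>J^{A_0}$, and in the third that case cannot occur. So in the proofs we may use Section 5.

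**LEMMA 6.1.** *If $\gamma<1$, then $e\ge c\min(1,J^{1/2-\gamma})$.*

PROOF. By (5.3), $E\le C(\Theta+J^{2-\gamma})$. Together with (5.5), this gives

$$\Theta\ge cJ^{3-2\gamma},\qquad E\le C\Theta. \tag{6.1}$$

By Lemma 5.1, $\Theta\le C(\Theta+J\sqrt\Theta)(e+1/J)$. Hence $e+1/J\ge c\min(1,\sqrt\Theta/J)$, and the assertion follows. $\square$

**LEMMA 6.2.** *If $\gamma<1/2$, then $e\to2$.*

PROOF. By (6.1) and Lemma 5.1, $H\asymp\Theta$ and $H/J^2\to\infty$. Since the $d_l$ occurring in $\Theta$ are bounded, $\max_{|l-J|\le2M}|w_l|\ge cH$. Put $T=J\sqrt H$, so that $J^2=o(T)$ and $T=o(H)$. By Lemma 7.2, the measure of $\{|P|\le T\}$ tends to 0.

Fix $\eta>0$. Each of the sets $\{\pm P>T\}$ consists of at most $2J$ intervals. Choose smooth functions $0\le\xi_\pm\le1$, supported in these sets and in $(0,1)$, which equal 1 there outside a set of measure $\eta$. We can arrange that $|\xi_\pm'|^2+|\xi_\pm''|\le C(J/\eta)^2$. Taking $\phi=\xi_+f$ and $\phi=\xi_-^2$ in (4.2), we obtain

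$$\int W\xi_+f\le\frac13\int\xi_+''f+C\log J,\qquad\int W\xi_-^2\ge-\frac23\int(\xi_-')^2-C\log J.$$

Since $\pm W\ge cT$ on the support of $\xi_\pm$, both $\int\xi_+f$ and $\int\xi_-^2$ tend to 0. So the set $\{\xi_+=1\}$ has Lebesgue measure at least $1-2\eta-o(1)$, while its mass under $f$ is $o(1)$. As $\eta$ is arbitrary, $\|f-f^*\|_1\to2$. $\square$

**LEMMA 6.3.** *If $\gamma>1/2$, $\tau=h$ and $\varepsilon/h$ is negligible, then $e\le CJ^{1/2-\gamma}$.*

PROOF. By (3.6), $\Gamma_0\ge cr^2/h^2-1$. So (5.2) gives $I\le CJ^{4-2\gamma}$. For $l=J+O(1)$, (3.5) and (2.2) give

$$|\tilde w_l\tilde d_{l-2}|\le CJ^{-2}(r^2/h^2+1).$$

For the same $l$ we have $\tilde w_l-w_l=O(H/J)$ and $\tilde d_l-d_l=O(1/J)$. To see this, expand $\psi_l-p_l$ in the $p_j$ and apply (2.3). For indices within a large fixed distance of $l$, use Lemma 5.1. For the others, use $|w_j|\le J^C$ and $|d_j|\le C\sqrt{1+j}$.

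It follows that $\Gamma_{-2}-\Gamma_0\le CH/J$. Insert this and (5.4) into (5.3), and recall that $\Theta\le CH$. The result is $E\le C(J^{3-2\gamma}+H/J)$. Since $H/J=o(E)$,

$$E\le CJ^{3-2\gamma}. \tag{6.2}$$

We now use a theorem of Telyakovskii (1966): if $\Phi$ has Lipschitz constant 1 on $[0,1]$ and $N\ge1$, some polynomial $Q$ of degree at most $N$ satisfies $|\Phi-Q|\le C\sqrt m/N$, with $C$ absolute. Let $\phi=\beta(f-f^\circ)$, $\Phi(y)=\int_0^y\operatorname{sign}\phi$ and $N=J-M$. Then

$$\|\phi\|_1=\int\phi\,Q'-\int\phi'(\Phi-Q).$$

The first term is $o(1/J)$ by Lemmas 3.3 and 7.4, since $\|Q'\|_\infty\le CJ^2$. The second is at most $CJ^{-1}\int\sqrt m\,|\phi'|$. Here $\int\sqrt m\,|f'|\le\sqrt E$, and $\int\sqrt m\,|(f^\circ)'|\le C$ because $\gamma>1/2$. Thus $e\le C\sqrt E/J+CJ^{-2\gamma}$, and (6.2) completes the proof. $\square$

PROOF OF THEOREM 2.1. Apply Lemmas 6.1–6.3 with $\varepsilon=0$ and $\tau=h$. $\square$

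PROOF OF THEOREM 2.2. We use the inequality $\mathbf P(\sqrt n\,\varepsilon>t)\le2\exp(-2t^2)$ [see Massart (1990)]. Almost surely $\varepsilon\le n^{-1/2}\log n$ for large $n$, and $J\le C\log n$. So in (a) the ratio $\varepsilon/h_n$ is negligible, and Lemma 6.3 applies.

Let $J_n=J(n^{-1/2})$. With probability tending to 1, $\varepsilon\le n^{-1/2}J_n$ and the event of Lemma 3.2 occurs. Then (3.1) holds for all small $h$ simultaneously: either $\tau\ge n^{-1/2}J_n$, or (3.2) gives $J\ge J_n/2$. Part (c) now follows from Lemma 6.2.

Since $J\le J_n$, Lemma 6.1 gives the bound in (b) for all $h$ below some fixed $h_0$. For $h\ge h_0$ we have $\hat f\le1/h_0$, so $e\ge\int(f^*-1/h_0)_+$. This is positive because $f^*$ is unbounded. $\square$

## 7. On the kernels and on polynomials

We use the variables $t=2y-1$ and $\theta\in[0,\pi]$, where $y=\sin^2(\theta/2)$, so that $dy=\sqrt m\,d\theta$. Functions of $\theta$ are extended to be even and $2\pi$-periodic.

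With $\kappa_l=l/\sqrt{4l^2-1}$, the Legendre recurrences read

$$tp_l=\kappa_{l+1}p_{l+1}+\kappa_lp_{l-1},\qquad2m\,\frac{dp_l}{dy}=(l+1)\kappa_lp_{l-1}-l\kappa_{l+1}p_{l+1}. \tag{7.1}$$

Consequently,

$$mp_l\simeq\tfrac1{16}(2p_l-p_{l+2}-p_{l-2}),\qquad(1-2y)\,m\,\frac{dp_l}{dy}\simeq\tfrac l8(p_{l+2}-p_{l-2}). \tag{7.2}$$

The errors are combinations of $p_{l-2},p_l,p_{l+2}$, with coefficients $O(1/l)$ in the first formula and $O(1)$ in the second.

**LEMMA 7.1.** *The kernel (2.4) satisfies (2.1)–(2.3), and $\log(1/\sigma_j)\sim j\log j$.*

PROOF. Map $\Sigma$ affinely onto $[-1,1]$, with variable $t'$. Up to positive smooth factors that depend on one variable only, the kernel is $\exp(\omega tt')$ for some $\omega>0$. The corresponding integral operator $\mathcal F$ is self-adjoint and injective. As in Slepian and Pollak (1961), it commutes with

$$\mathcal L=-\partial_t(1-t^2)\partial_t-\omega^2t^2,$$

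because $\mathcal L\exp(\omega tt')$ is symmetric in $t$ and $t'$.

Let $\psi_j$ be a joint orthonormal eigenbasis, with $\mathcal L\psi_j=\lambda_j\psi_j$, $\mathcal F\psi_j=\mu_j\psi_j$, the $\lambda_j$ in increasing order, and $\langle\psi_j,p_j\rangle\ge0$. Then $|\lambda_j-j(j+1)|\le\omega^2$, and

$$(\lambda_j-l(l+1))\langle\psi_j,p_l\rangle=-\omega^2\langle\psi_j,t^2p_l\rangle.$$

For $l\ne j$ this gives

$$|\langle\psi_j,p_l\rangle|\le\frac C{1+j+l}\max_{|l'-l|\le2}|\langle\psi_j,p_{l'}\rangle|.$$

Iteration proves (2.3) for $l\ne j$, and Parseval's identity then gives it for $l=j$. The $\chi_j$ are rescaled copies of $\pm\psi_j$, so they obey the bound in (2.2).

Differentiating $\mathcal F\psi_j=\mu_j\psi_j$ yields

$$\mu_j\langle\partial_t\psi_j,\psi_{j-1}\rangle=\omega\mu_{j-1}\langle t\psi_j,\psi_{j-1}\rangle.$$

Now $\langle\partial_tp_i,p_l\rangle$ equals $\sqrt{(2i+1)(2l+1)}$ if $i-l$ is positive and odd, and is 0 otherwise. By (2.3), the two inner products are therefore $2j+O(1)$ and $\frac12+o(1)$. So $j\mu_j/\mu_{j-1}\to\omega/4$. Since $\sigma_j$ is a constant multiple of $|\mu_j|$, the lemma follows. $\square$

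The next lemma applies a Jensen-type estimate to the multiplier. Polyanskiy and Wu (2020) use Jensen's formula on the corresponding function for unsmoothed maximum likelihood.

**LEMMA 7.2.** *Fix $M$, and let $P$ be a polynomial of degree at most $N>M$ with $\int m^s|P|\le H$. Then $|\langle P,p_l\rangle|\le CH$ for $l\ge N-M$. If moreover $|P|\le\eta H$ on a set of measure $\mu$, where $0<\eta\le1$, then $|\langle P,p_l\rangle|\le C\eta^{c\mu}H$ for these $l$.*

PROOF. Take $H=1$ and write $P=\sum_{j\le N}c_j\cos j\theta$. On the unit circle, the polynomial

$$F(z)=\tfrac12(1-z^2)^{2s+2}\sum_jc_j(z^{N-j}+z^{N+j})$$

has modulus $(16m)^{s+1}|P|$, so $\int|F|\,d\theta\le C$. For $|z|=1/2$ the Poisson kernel is bounded above and below. Subharmonicity of $\log|F|$ therefore gives $\log|F(z)|\le C-c\mu\log(1/\eta)$.

After division by $(1-z^2)^{2s+2}$, Cauchy's estimates give $|c_j|\le C\eta^{c\mu}$ for $j\ge N-M$. Finally, $|\langle P,p_l\rangle|\le\sum_{j\ge l}|c_j|$. The first assertion is the case $\mu=0$. $\square$

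**LEMMA 7.3.** *Fix $M$. If $N\ge3$ and $|\langle\phi,p_l\rangle|\le\eta$ for $l\le N$, then $|\langle\phi,p_l\rangle|\le C(\|\phi\|_1+\eta)$ for $l\le N+M$.*

PROOF. By Bernstein's inequality, $m^{1/4}|p_l|\le C$ [see Szegő (1975), Theorem 7.3.3]. By (7.1), $p_{l+2}$ is a combination of $mp_l$, $p_l$ and $p_{l-2}$ with bounded coefficients. Use this $M$ times. $\square$

Fix an even function $\zeta_0\in C_c^\infty(\mathbb R)$ equal to 1 on $[-1,1]$. Let $\mathcal V_N$ be the operator that multiplies the $j$th Fourier coefficient in $\theta$ by $\zeta_0(j/N)$. By Poisson summation, its convolution kernel $v_N$ satisfies, for every $L$,

$$|v_N(\theta)|+N^{-1}|v_N'(\theta)|\le C_LN(1+N|\theta|)^{-L},\qquad|\theta|\le\pi. \tag{7.3}$$

**LEMMA 7.4.** *Let $\Omega_J(y)=(y+J^{-2})^{a-1}(1-y+J^{-2})^{b-1}$. There is a pdf $f^\circ\in C^1[0,1]$ with*

$$f^\circ\asymp\Omega_J,\qquad|(\log f^\circ)'|\le\frac C{m+J^{-2}},\qquad\|f^\circ-f^*\|_1\le CJ^{-2\gamma},\qquad\|\mathcal K_0(f^\circ-f^*)\|_2\le\tau,$$

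*for which $\langle\beta(f^\circ-f^*),p_l\rangle$ is negligible, uniformly in $l\le2J$.*

PROOF. Let $N=4J$, and fix a large $L$. We first show how to move a function away from the endpoints without changing its first $N$ moments.

Let $\xi(\theta)$ be an even cutoff function, smooth on the scale $1/N$, which is 1 within $c_0/N$ of 0 and $\pi$ and vanishes beyond distance $2c_0/N$. By (7.3), if $c_0$ is small, the operator $\xi\mathcal V_N$ has norm at most $1/2$ on $L^1$ with weight $(1+N|\theta|)^L$. For an even $D$ supported in $|\theta|\le\pi/N$, put

$$D_1=\sum_{i\ge0}(\xi\mathcal V_N)^iD,\qquad\tilde D=(1-\xi)\mathcal V_ND_1=D+\mathcal V_ND_1-D_1.$$

Then $\tilde D$ vanishes within $c_0/N$ of 0 and $\pi$, and it has the same Fourier coefficients as $D$ up to order $N$. By (7.3),

$$|\tilde D|+N^{-1}|\partial_\theta\tilde D|\le CN\|D\|_1(1+N|\theta|)^{-L}. \tag{7.4}$$

Now let $\delta=\eta N^{-2}$ with $0<\eta\le1$. Choose a smooth positive function $\vartheta$ on $[0,\infty)$ with $\vartheta(x)=x$ for $x\ge1$. Obtain $f_1$ from $f^*$ by replacing $y$ and $1-y$, in the two powers in (2.5), by $\delta\vartheta(y/\delta)$ and $\delta\vartheta((1-y)/\delta)$.

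Let $D$ be the part of $\beta(f^*-f_1)\sqrt m$ near $\theta=0$, so that $\|D\|_1\le C\delta^a$. Put $\phi_0=\tilde D/(\beta\sqrt m)$. For large $L$, (7.4) gives

$$|\phi_0|+(m+J^{-2})|\phi_0'|\le C\eta^a\Omega_J,\qquad\|\phi_0\|_1\le CJ^{-2a}.$$

On the support of $\phi_0$ we have $f_1\ge c\Omega_J$. These constants do not depend on $\eta$. Construct $\phi_1$ in the same way at the other endpoint, and fix $\eta$ small. Then $f_2=f_1+\phi_0+\phi_1$ satisfies the first three bounds of the lemma, and $\beta(f_2-f^*)$ is orthogonal to all polynomials of degree at most $4J$.

By (2.3), the function $\beta^{-1}\sum_{j\le2J}\langle\beta(f_2-f^*),\psi_j\rangle\psi_j$ has negligible $C^1$-norm. Subtract it from $f_2$ to obtain $f_3$. By (3.2), $\tau^{-1}\|\mathcal K_0(f_3-f^*)\|_2$ is negligible. So is $\tau^{-1}(\int f_3-1)$, because $\int f_3-1=\int\mathcal K(f_3-f^*)$. Since $\Omega_J\ge J^{-C}$, the pdf $f^\circ=f_3/\int f_3$ has all the stated properties. $\square$
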